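# Occam's Razor for Deep Ensembles via the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier drawn from a Bayesian posterior obeys Occam's razor: its test error is controlled by the negative log marginal likelihood per training point. This bound has been used to explain the generalisation of neural networks (NNs), under the assumption that training samples the posterior. We study whether it holds for wide NNs without that assumption. For standard deep ensembles it fails: we give a ReLU example where the bound tends to zero and the test error tends to one. For the ensembles of He, Lakshminarayanan and Teh, which add an untrainable random function to each member, it holds. Gradient descent on cross-entropy satisfies it up to a logarithmic factor, for every data distribution on which the kernel is bounded. For a probit version of these ensembles we also prove an exact law: twice the final training objective is an unbiased estimate of the number of leave-one-out errors. On every dataset, that number matches the negative log marginal likelihood up to a logarithmic factor and an additive constant.

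## 1 Introduction

Let $\mathcal D=\{(x_n,y_n)\}_{n=1}^N$ be i.i.d. labelled examples, and let an NN $f(x,\theta)$ define class probabilities $p(y|x,\theta)$. For a prior $\gamma$ on $\theta\in\mathbb R^p$, the *marginal likelihood* and the *test error* are
$$Z=\int\prod_{n=1}^Np(y_n|x_n,\theta)\,\gamma(d\theta),\qquad R(\theta)=\mathbb E_{x,y}[1-p(y|x,\theta)].$$
An ensemble of randomly initialised and trained *baselearners* $\hat\theta$ predicts $q(y|x)=\mathbb E\,p(y|x,\hat\theta)$. A label sampled from $q$ is wrong with probability $\mathbb ER(\hat\theta)$, and the most probable label is wrong at most twice as often.

Posterior samples have test error at most of order $-\log Z/N$ [1, 2, 3]. Valle-Pérez, Camargo and Louis [4, 5] applied this bound to NNs trained by gradient methods and found that it tracks their test error well. Their argument assumes that training approximately samples the posterior, for which Mingard et al. [6] gave empirical support.

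He et al. [7] showed how to make wide NNs sample a posterior under squared error loss. They add an untrainable function $\delta$, so that the initial network is a Gaussian process (GP) whose covariance is the Neural Tangent Kernel (NTK). Their argument needs a Gaussian likelihood, and they handle classification by regression on one-hot targets. Plenk et al. [8] recently studied the NTK regime under cross-entropy, and compared a Gaussian approximation of the ensemble with a Laplace approximation of the posterior.

In this work, we show that the modification of [7] gives classifiers the Bayesian generalisation guarantee, without requiring them to be posterior samples. Gradient descent obeys Occam's razor with $\delta$ (Theorem 1) and can violate it without $\delta$ (Theorem 4). With randomised label noise, the training objective determines the test error (Theorem 2) and, up to a logarithm, the log marginal likelihood (Theorem 3).

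Several lines of work are related. Norm and margin bounds [9, 10] are polynomial in the scale of the logits, whereas the hard likelihood of [4] is the limit of infinite scale. Clerico et al. [11] give PAC-Bayes bounds for deterministic gradient descent through a Hessian term that accumulates during training. Lyle et al. [12] relate training losses to the marginal likelihood in linear Gaussian models. Nagarajan and Kolter [13] ask whether distance from initialisation suffices to explain generalisation, and Theorem 2 gives a setting in which it determines the test error. We credit the tools we borrow as they appear.

## 2 Background

A wide NN trains like its linearisation, whose kernel is the NTK $\Theta$ [14, 15]. A standard baselearner starts from $f_0\sim\mathcal{GP}(0,\mathcal K)$, where $\mathcal K\preceq\Theta$ is the NNGP kernel. An *NTKGP baselearner* [7] starts from $f_0+\delta\sim\mathcal{GP}(0,\Theta)$. We write the latter as
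$$f(x,\theta)=\Psi(x)\theta,\qquad \Theta(x,x')=\Psi(x)\Psi(x')^\top,\qquad\theta_0\sim\gamma=\mathcal N(0,I_p).\tag{1}$$
If $\Psi$ is the Jacobian of an NN at independently drawn parameters, this is exactly the NTKGP-Lin baselearner of [7], for any architecture and width. We take $p$ finite. No constant depends on $p$, so the results pass to the limiting NTK by truncating a feature expansion.

We use two published inequalities. Throughout, $g$ and $g'$ are independent standard Gaussian vectors.

**Fact 1** (Talagrand [16]). *For lower semicontinuous $U:\mathbb R^p\to[0,\infty]$,*
$$\mathbb E\inf_u\{\tfrac12\|u-g\|^2+U(u)\}\le-\log\mathbb Ee^{-U(g)}.$$

This is the inequality $\frac12W_2^2(Q,\gamma)\le\mathrm{KL}(Q\|\gamma)$ applied to $Q\propto e^{-U}\gamma$.

**Fact 2** (Catoni [3]). *Fix a distribution $P$, and let $r_n(\theta)=1-p(y_n|x_n,\theta)$. With probability at least $1-\eta$ over $\mathcal D$, every distribution $Q$ satisfies*
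$$N\,\mathbb E_QR\le2\Big(\mathbb E_Q\sum_nr_n+\mathrm{KL}(Q\|P)+\log\tfrac1\eta\Big).$$

## 3 Occam's razor for NTKGP ensembles

### 3.1 Gradient descent on cross-entropy

Let $p(y|x,\theta)$ be the softmax of the $C$ logits in Eq. (1), and let $L(\theta)=-\sum_n\log p(y_n|x_n,\theta)$. We run gradient descent with no regularisation and no injected noise:
$$\theta_{k+1}=\theta_k-h\nabla L(\theta_k).$$
For a training time $t=hk$, define $F_t=-\log\mathbb Ee^{-tL(g)}$. Thus $F_1=-\log Z$, and $F_t\le tF_1$ for $t\ge1$.

**Theorem 1.** *Suppose $\operatorname{tr}\Theta(x,x)\le B^2$ almost surely. With probability at least $1-\eta$ over $\mathcal D$, for all $h\le1/(NB^2)$ and all $k$ with $t=hk\ge1$,*
$$\mathbb E_{\theta_0}R(\theta_k)\le\frac{12\log(e+eN^2B^2)\,F_t+2\log(e/\eta)}{N}.$$

The model need not be well specified, and nothing is assumed about the spectrum of $\Theta$. Letting $h\to0$ gives the same bound for gradient flow.

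The link to the hard likelihood of [4] is the inequality
$$F_t\le1-\log\gamma\big(\text{every training margin is at least }\log(tNC)\big),$$
which holds because $tL\le1$ on that event. If we multiply the logits by $\kappa$ and let $\kappa$ grow, this probability increases to the prior probability of fitting the labels. Theorem 1 pays only $\log\kappa$ for the rescaling, where norm-based bounds pay $\kappa^2$.

The difficulty is that training contracts some directions exponentially fast, so the law of $\theta_k$ can be very far from $\gamma$ in relative entropy. A known remedy is to add noise of size $s$ in the analysis [17, 18], at a cost of order $s^{-2}$ times the squared distance travelled. The following lemma makes the cost logarithmic.

**Lemma 1.** *For every Lipschitz map $V:\mathbb R^p\to\mathbb R^p$ and every $s>0$,*
$$\mathrm{KL}\big(\mathrm{Law}(g-V(g)+sg')\,\big\|\,\mathcal N(0,(1+s^2)I)\big)\le\tfrac12\mathbb E\|V(g)\|^2+\tfrac12\log(1+s^{-2})\,\mathbb E\|\nabla V(g)\|_F^2 .$$

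For $V=\theta_0-\theta_k$, we bound both expectations by multiples of $F_t$. This works because training is nonexpansive in the same metric in which $\theta_0$ is standard Gaussian, which is what $\delta$ ensures. The proofs are in Appendices A.1 and A.2.

### 3.2 Modelling label noise: an exact law

Now take scalar $f$, labels $y\in\{\pm1\}$ and the probit likelihood $p(y|x,\theta)=\Phi(yf(x,\theta)/\sigma)$, for any $\sigma>0$. As in randomised prior methods [7, 19], each baselearner draws its own noise $\epsilon\sim\mathcal N(0,I_N)$ and is anchored at its initialisation. We make the squared loss one-sided, and let $\hat\theta$ minimise
$$\mathcal L(\theta)=\frac12\|\theta-\theta_0\|^2+\frac1{2\sigma^2}\sum_{n=1}^N\min\{0,\;y_nf(x_n,\theta)+\sigma\epsilon_n\}^2.\tag{2}$$
Write $D^2=2\mathcal L(\hat\theta)$. For separable data and $\sigma\to0$, $D$ becomes the distance from $\theta_0$ to the set of parameters that fit the labels.

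Let $q_{-n}$ be the ensemble trained without example $n$. The number of leave-one-out errors is
$$\mathrm{LOO}=\sum_{n=1}^N\big(1-q_{-n}(y_n|x_n)\big).$$

**Theorem 2.**

*(a) For every kernel and every dataset, $\;\mathbb E_{\theta_0,\epsilon}D^2=\mathrm{LOO}$. Hence, for i.i.d. data, $\mathbb ED^2/N$ equals the expected test error after $N-1$ examples.*

*(b) For i.i.d. data, let $\ell=\log((N+2)/\eta)$. With probability at least $1-\eta$, a single baselearner satisfies*
$$\Big|R(\hat\theta)-\frac{D^2}N\Big|\le\frac{7D\sqrt\ell+21\ell}N.$$

Once $D^2\gg\ell$, one training run therefore gives its own test error to small relative error, with no validation set. This offers one answer to the question in [7] of how to tune NTK hyperparameters: compare the final training objectives.

The proof, in Appendix A.3, joins two classical descriptions of the number of active constraints. It counts leave-one-out errors, as for support vectors [20]. It is also the number of degrees of freedom in the distance from a Gaussian vector to a cone [21, 22]. Part (b) adapts the compression analysis of Campi and Garatti [23].

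### 3.3 Comparison with the marginal likelihood

**Theorem 3.** *In the setting of Section 3.2, let $\rho^2=1+\max_n\Theta(x_n,x_n)/\sigma^2$. For every dataset,*
$$\tfrac12\,\mathrm{LOO}\;\le\;-\log Z\;\le\;2\log(4N\rho)\,\mathrm{LOO}+3 .$$
*The constant $\frac12$ is optimal, and the factor $\log\rho$ cannot be removed.*

The proof is in Appendix A.4. The left inequality is Occam's razor with no dependence on scale. The right inequality says that, for these ensembles, the razor is tight up to a logarithm. Fong and Holmes [24] express the log marginal likelihood through Bayesian cross-validation over all hold-out sizes. For the ensemble, holding out one point already determines it to this accuracy.

**Corollary 1.** *Let $b_n$ be the expected test log-loss of the exact posterior predictive after $n$ examples. For every data distribution, the ensemble's expected test error after $N-1$ examples is at most $\frac2N\sum_{n<N}b_n$.*

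*Proof.* The chain rule gives $\mathbb E[-\log Z]=\sum_{n<N}b_n$. Apply Theorems 2(a) and 3. ∎

Suppose the true function is drawn from the prior, and let $e_n^*$ be the Bayes-optimal error after $n$ examples. By Jensen's inequality, $b_n$ is at most the binary entropy of $e_n^*$. If $e_n^*=O(n^{-\beta})$ for $1\le n<N$, with $0<\beta<1$, the ensemble's error is thus $O(N^{-\beta}\log N)$. It attains the Bayes-optimal exponent for every kernel and input distribution.

### 3.4 Beyond the linearised regime

The exact law also holds in a standard model of feature learning, the diagonal network [25]:
$$f(x;u,v)=\tfrac12\sum_j(u_j^2-v_j^2)\psi_j(x).$$
We initialise $(u_0,v_0)$ as standard Gaussian and add no untrainable function. Gradient flow moves through networks $f_\alpha$ with
$$u=u_0e^{s/2},\qquad v=v_0e^{-s/2},\qquad s=\sum_n\alpha_ny_n\psi(x_n),$$
where operations are coordinatewise. We select $\alpha$ by the optimality conditions that characterise the minimiser of Eq. (2):
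$$\alpha_n\ge0,\qquad m_n:=y_nf_\alpha(x_n)+\sigma\epsilon_n+\sigma^2\alpha_n\ge0,\qquad\alpha_nm_n=0.\tag{3}$$

**Proposition 1.** *Eq. (3) has a unique solution, and for every dataset*
$$\mathrm{LOO}=\mathbb E\sum_n\alpha_n\big(y_n(f_\alpha-f_0)(x_n)+\sigma^2\alpha_n\big).$$

For the linear model, the corresponding sum is $D^2$. The proof is in Appendix A.5.

## 4 Standard deep ensembles can violate Occam's razor

Take the infinitely wide ReLU network with one hidden layer and no biases. Its kernels are positively homogeneous in each argument. For unit vectors at angle $r$, they are [14, 26]
$$\mathcal K=\frac{\sin r+(\pi-r)\cos r}\pi,\qquad\Theta=\mathcal K+\frac{(\pi-r)\cos r}\pi.\tag{4}$$
We train by gradient flow on the logistic loss until time $1$.

**Theorem 4.** *There are data distributions, indexed by $N$, with the following properties as $N\to\infty$.*

*(a) $\mathbb E[-\log Z]=O(\log N)$ under both the NNGP prior and the NTKGP prior.*

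*(b) NTKGP baselearners have expected test error $O(\log^2N/N)$.*

*(c) On an event of probability tending to $1/e$, a standard baselearner classifies every training point correctly and has test error $1-o(1)$. On this event, the NNGP prior fits the training labels with probability at least $N^{-O(1)}$.*

By (c), the bound of [4] would predict a test error of $O(\log N/N)$. The networks in (b) and (c) have the same training dynamics and differ only by $\delta$.

The example, analysed in Appendix A.6, has a cluster of positive inputs with nearly equal directions, and one rare negative input of smaller norm. The negative input pushes the whole cluster down. The standard network responds by memorising each positive point, so unseen positive points end up misclassified.

## 5 Discussion

We showed that matching the initial covariance to the NTK, which He et al. introduced for regression, has consequences for classification too. It makes gradient descent obey the marginal likelihood bound, and it turns an anchored training objective into an estimate of test error.

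Our results have limitations. Apart from Proposition 1, they concern the linearised regime. The marginal likelihood bounds are multiplicative, so they are most informative when labels have little noise. They control in-distribution error, and do not show that the ensemble is close to the posterior or calibrated under dataset shift. Theorem 4 is a worst-case construction, and is compatible with the empirical success of the bound on natural data.

Two questions remain open. One is whether the logarithm in Theorem 1 can be removed. The other is which feature-learning networks admit an initialisation matched to their training dynamics.

## A Proofs

### A.1 Proof of Lemma 1

Write $T(g)=g-V(g)$, with Jacobian $J=I-\nabla V$. For $\tau>0$, let $Y=T(g)+\sqrt\tau g'$ have density $q_\tau$. Put $a=1/(1+\tau)$ and $G(\tau)=\mathrm{KL}(q_\tau\|\mathcal N(0,(1+\tau)I))$. Both densities solve the heat equation, so de Bruijn's identity gives
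$$G'(\tau)=-\tfrac12\mathbb E\|\nabla\log q_\tau(Y)+aY\|^2 .$$
Joint convexity of relative entropy gives $G(\tau)\le\mathbb E\|V\|^2/(2\tau)$, so $G(\infty)=0$.

We express the score as a conditional expectation, a standard device of Malliavin calculus. For smooth compactly supported $\varphi$, Gaussian integration by parts in $g$ and in $g'$ gives
$$\mathbb E[\varphi(Y)g]=\mathbb E[J^\top\nabla\varphi(Y)],\qquad\mathbb E[\varphi(Y)(I-aJ^\top)g']=\sqrt\tau\,\mathbb E[(I-aJ^\top)\nabla\varphi(Y)].$$
Hence $\zeta=ag+\tau^{-1/2}(I-aJ^\top)g'$ satisfies $\mathbb E[\varphi(Y)\zeta]=\mathbb E\nabla\varphi(Y)$. That is, $-\nabla\log q_\tau(Y)=\mathbb E[\zeta|Y]$. Since $1-a\tau=a$,
$$\zeta-aY=a\big(V+\tau^{-1/2}(\nabla V)^\top g'\big).$$
By Jensen's inequality and the independence of $g'$,
$$-2G'(\tau)\le\frac{\mathbb E\|V\|^2+\tau^{-1}\mathbb E\|\nabla V\|_F^2}{(1+\tau)^2}.$$
Integrate over $[s^2,\infty)$. The integral of $(1+\tau)^{-2}$ is at most $1$, and that of $\tau^{-1}(1+\tau)^{-2}$ is at most $\log(1+s^{-2})$. ∎

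### A.2 Proof of Theorem 1

Fix the data and write $\theta_0=g$, $\theta_k=T(g)$ and $V=g-T(g)$. Let $u$ attain
$$M=\min_u\{\tfrac12\|u-g\|^2+tL(u)\}.$$
By Fact 1, $\mathbb EM\le F_t$.

*Step 1: loss and distance.* The Hessian of cross-entropy in the logits lies between $0$ and $\frac12I$. So $L$ is convex, nonnegative and $\frac12NB^2$-smooth, which implies $\|\nabla L\|^2\le NB^2L\le L/h$. By convexity,
$$\|\theta_{i+1}-u\|^2\le\|\theta_i-u\|^2-2h\big(L(\theta_i)-L(u)\big)+hL(\theta_i).$$
Summing over $i<k$ gives
$$\|\theta_k-u\|^2+h\sum_{i<k}L(\theta_i)\le2M.\tag{5}$$
The loss is nonincreasing along the iterates and $t\ge1$, so $L(\theta_k)\le2M$. Since also $\|u-g\|^2\le2M$, we have $\|V\|^2\le8M$.

*Step 2: the norm cannot shrink much.* Take one example with logits $f_c$, probabilities $p_c$ and label $y$. Its contribution to $\langle\theta,\nabla L(\theta)\rangle$ is
$$\sum_cp_cf_c-f_y\le\log\sum_ce^{f_c}-f_y.$$
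Thus $\langle\theta,\nabla L(\theta)\rangle\le L(\theta)$, and so $\|\theta_i\|^2-\|\theta_{i+1}\|^2\le2hL(\theta_i)$. By Eq. (5), $\|g\|^2-\|T(g)\|^2\le4M$.

*Step 3: the Jacobian.* The Jacobian $J$ of $T$ is a product of matrices $I-h\nabla^2L(\theta_i)$, each of operator norm at most one. Hence $\|J\|_F^2\le p$, and
$$\|\nabla V\|_F^2=p-2\operatorname{tr}J+\|J\|_F^2\le2\operatorname{tr}(I-J)=2\operatorname{div}V .$$
Gaussian integration by parts and Steps 1 and 2 give
$$\mathbb E\|\nabla V\|_F^2\le2\,\mathbb E\langle g,V\rangle=\mathbb E\big[\|V\|^2+\|g\|^2-\|T(g)\|^2\big]\le12F_t .$$

*Step 4: conclusion.* Take $s=1/(NB)$ and $P=\mathcal N(0,(1+s^2)I)$, and let $Q$ be the law of $\theta_k+sg'$. By Lemma 1,
$$\mathrm{KL}(Q\|P)\le4F_t+6F_t\log(1+N^2B^2).$$
A softmax probability is $\frac12$-Lipschitz in the logits, and $\mathbb E\|\Psi(x)g'\|\le B$. So the noise changes each expected $r_n$, and the expected test error, by at most $1/(2N)$. Also $\sum_nr_n\le L$. On the event of Fact 2, which depends on neither $h$ nor $k$,
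$$N\,\mathbb ER(\theta_k)\le\tfrac12+2\Big(2F_t+\tfrac12+4F_t+6F_t\log(1+N^2B^2)+\log\tfrac1\eta\Big).$$
This implies the stated bound. ∎

### A.3 Proof of Theorem 2

Let $g=(\theta_0,\epsilon)\in\mathbb R^{p+N}$ and $a_n=(y_n\Psi(x_n)^\top,\sigma e_n)$, where $e_n$ is the $n$th basis vector of $\mathbb R^N$. The $a_n$ are linearly independent. Define the cone
$$\mathcal C=\{w:\langle a_n,w\rangle\ge0\text{ for all }n\}.$$
Minimising $\frac12\|w-g\|^2$ over the last $N$ coordinates of $w\in\mathcal C$ gives Eq. (2). So $D=\operatorname{dist}(g,\mathcal C)$, and $\hat\theta$ is the first block of the projection $\Pi g$ onto $\mathcal C$.

The projection is characterised by
$$\Pi g=g+\sum_n\alpha_na_n\in\mathcal C,\qquad\alpha_n\ge0,\qquad\alpha_n\langle a_n,\Pi g\rangle=0,$$
and $\alpha$ is unique. Let $S=\{n:\alpha_n>0\}$, and let $P_I$ be the orthogonal projection onto the span of $\{a_n:n\in I\}$. Then $S=I$ if and only if both of the following hold:

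1. $-P_Ig$ is a combination of $\{a_n:n\in I\}$ with strictly positive coefficients.
2. $\langle a_n,g-P_Ig\rangle\ge0$ for all $n\notin I$.

*Part (a).* On the event $S=I$ we have $D=\|P_Ig\|$. Condition 1 depends only on the direction of $P_Ig$, and condition 2 only on $g-P_Ig$. The norm $\|P_Ig\|$ is independent of this pair. Therefore
$$D^2\mid S\;\sim\;\chi^2_{|S|},\qquad\mathbb ED^2=\mathbb E|S|.\tag{6}$$

Let $\hat\theta_{-n}$ be trained without example $n$. By uniqueness, $\alpha_n=0$ exactly when the solution of this reduced problem already satisfies constraint $n$, that is, when $y_nf(x_n,\hat\theta_{-n})+\sigma\epsilon_n\ge0$. Since $\epsilon_n$ is independent of $\hat\theta_{-n}$, this has probability $q_{-n}(y_n|x_n)$. Hence $\mathbb E|S|=\mathrm{LOO}$.

*Part (b).* Let $\theta_I$ be the first block of $g-P_Ig$. Both $\theta_I$ and condition 1 depend only on $\theta_0$ and the triples $(x_n,y_n,\epsilon_n)$ with $n\in I$. Given these, the inequalities in condition 2 hold independently, each with probability $1-R(\theta_I)>0$. So there are measures $\mu_k$ such that, for every sample size $N'$,
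$$\mathbb P\big(|S|=k,\;R(\hat\theta)\in dr\big)=\binom{N'}k(1-r)^{N'-k}\mu_k(dr).$$
Now write $k=|S|$ and $R=R(\hat\theta)$ at sample size $N$. Comparing with sample size $N'$ gives
$$\mathbb E\Big[\binom{N'}k\binom Nk^{-1}(1-R)^{N'-N}\Big]\le1 .$$
By Markov's inequality, with probability at least $1-Ne^{-\ell}$, the bracket is at most $e^\ell$ for all $N'=N\pm m$ with $1\le m\le N/2$.

We have
$$\frac{\binom{N+m}k}{\binom Nk}\ge\Big(1-\frac k{N+m}\Big)^{-m},\qquad\frac{\binom{N-m}k}{\binom Nk}\ge\Big(1-\frac k{N-m}\Big)^{m},$$
the second for $k\le N-m$. Taking $m$th roots and using $e^{-\ell/m}\ge1-\ell/m$ yields
$$\frac k{N+m}-\frac\ell m\le R\le\frac k{N-m}+\frac\ell m,$$
where the upper bound is trivial if $k>N-m$. Hence $|NR-k|\le2km/N+N\ell/m$.

For $N\ge5$, the choice $m=\lfloor\frac N2\sqrt{\ell/(k+\ell)}\rfloor\ge1$ gives
$$|NR-k|\le5\sqrt{\ell(k+\ell)}.$$
For $N<5$ this bound is trivial.

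By Eq. (6) and the $\chi^2$ tail bounds of [27], with probability at least $1-2e^{-\ell}$,
$$-2\sqrt{k\ell}\le D^2-k\le2\sqrt{k\ell}+2\ell .$$
The left inequality implies $\sqrt k\le D+2\sqrt\ell$. Altogether, $|NR-D^2|\le7\sqrt{k\ell}+7\ell\le7D\sqrt\ell+21\ell$. ∎

### A.4 Proof of Theorem 3

We keep the notation of Appendix A.3. Integrating out $\epsilon$ shows that $Z=\mathbb P(g\in\mathcal C)$.

*Lower bound.* Apply Fact 1 with $U=0$ on $\mathcal C$ and $U=\infty$ elsewhere. This gives $\frac12\mathbb ED^2\le-\log Z$.

*Upper bound.* Let $s=1/(2N\rho)$, let $v=(0,N^{-1/2}\mathbf 1)$, which is a unit vector, and put
$$W=\Pi g+s(g-\Pi g).$$
Since $\Pi W=\Pi g$, the map $g\mapsto W$ is a bijection. On the set where $S=I$ it is linear, with determinant $s^{|I|}$. The law $Q$ of $W+v$ therefore satisfies
$$\mathrm{KL}(Q\|\mathcal N(0,I))=\mathbb E|S|\log\tfrac1s+\tfrac12\mathbb E\big[\|W+v\|^2-\|g\|^2\big].$$
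We have $\|W\|\le\|g\|$, because $\Pi g\perp g-\Pi g$. Also $\mathbb E\langle v,W\rangle=\mathbb E\langle v,W-g\rangle\le\mathbb ED\le\frac12(1+\mathrm{LOO})$. Thus
$$\mathrm{KL}(Q\|\mathcal N(0,I))\le\mathrm{LOO}\,\big(\log\tfrac1s+\tfrac12\big)+1\le\mathrm{LOO}\,\log(4N\rho)+1 .$$

Next, $\langle a_n,W+v\rangle\ge\sigma N^{-1/2}-s\sigma\rho D$, which is nonnegative if $D\le2\sqrt N$. Since $\mathbb ED^2\le N$, Markov's inequality gives $Q(\mathcal C)\ge\frac34$. By data processing, the relative entropy is at least $\frac34\log(1/Z)-\log2$. The upper bound follows.

*Sharpness.* Consider the circular cone of half-angle $\phi<\pi/2$ in $\mathbb R^p$. As $p\to\infty$, its expected squared distance from $\theta_0$ is $(1+o(1))\,p\cos^2\phi$, and its Gaussian measure is $(\sin\phi)^{(1+o(1))p}$. Let the vectors $y_n\Psi(x_n)^\top$ run through a dense sequence of its inner unit normals, and send $\sigma\to0$ and then $N\to\infty$. Then $\mathrm{LOO}$ and $Z$ converge to these two quantities. The ratio $\cos^2\phi/\log(1/\sin\phi)$ tends to $2$ as $\phi\to\pi/2$, so the constant $\frac12$ is optimal.

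Finally, two copies of one input with opposite labels have $\mathrm{LOO}\le2$ and $Z=O(1/\rho)$. ∎

### A.5 Proof of Proposition 1

Put $c_j=|u_{0j}v_{0j}|$ and $\xi_j=\log|u_{0j}/v_{0j}|$. This change of variables has constant Jacobian on each quadrant. Given $c$, the vector $z=(\xi,\epsilon)$ therefore has density proportional to $e^{-H}$, where
$$H(z)=\sum_jc_j\cosh\xi_j+\tfrac12\|\epsilon\|^2 .$$
Let $A$ have rows $(y_n\psi(x_n),\sigma e_n)$. Since $\frac12(u_j^2-v_j^2)=c_j\sinh(\xi_j+s_j)$, we have $m_n=\partial_{\alpha_n}H(z+A^\top\alpha)$. So Eq. (3) says that $\alpha$ minimises the $\sigma^2$-strongly convex function $H(z+A^\top\alpha)$ over $\alpha\ge0$.

The minimiser is unique and locally Lipschitz in $z$. Comparing with $\alpha=0$ gives $\sigma\|\alpha\|\le\|\epsilon\|+\sqrt{2H(z)}$. With $S=\{n:\alpha_n>0\}$, the argument of Appendix A.3 again gives $\mathbb E|S|=\mathrm{LOO}$.

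Let $A_I$ consist of the rows indexed by $I$. Where $S=I$, the vector $\alpha_I$ agrees with the smooth solution of $A_I\nabla H(z+A_I^\top\alpha_I)=0$. Implicit differentiation gives, almost everywhere on that set,
$$\operatorname{div}_z(A^\top\alpha)=-\operatorname{tr}\big[A_I^\top(A_I\nabla^2H\,A_I^\top)^{-1}A_I\nabla^2H\big]=-|I| .$$
We integrate by parts against $e^{-H}$, which the bound on $\|\alpha\|$ justifies, and average over $c$:
$$\mathbb E|S|=-\mathbb E\langle\nabla H(z),A^\top\alpha\rangle=-\mathbb E\sum_n\alpha_n\big(y_nf_0(x_n)+\sigma\epsilon_n\big).$$
Adding $\sum_n\alpha_nm_n=0$ gives the claim. ∎

### A.6 Proof of Theorem 4

Set $\lambda=N^2$, $\kappa=N^6$ and $r=N^{-6}$. Take unit vectors $u_0,\dots,u_{N^3}$ whose pairwise angles all equal $r$. With probability $1/N$, an example is $(\lambda u_0,-1)$. Otherwise it is $(\kappa u_j,+1)$, with $j$ uniform on $\{1,\dots,N^3\}$. We take $N$ large throughout.

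By Eq. (4), $\Theta(u_i,u_j)=b+c\,\mathbf 1_{i=j}$, where $b\to2$ and $c\sim r/\pi$. The kernel $\mathcal K$ has the same form, with constants $b'\to1$ and $c'\sim r^2/2$. Under either prior we can thus write $f(u_j)=A+\xi_j$ with independent centred Gaussians. The variance of $\xi_j$ is $c$ for the NTKGP and $c'$ for the NNGP.

*Parts (a) and (b).* Under either prior, with probability $\Omega(1/\lambda)$ we have $A\in[1/\lambda,2/\lambda]$ and $\max_j|\xi_j|\le1/(2\lambda)$. On this event, the loss on a sample with $k$ negative examples is at most $4k+1$. So $-\log Z\le\log\lambda+4k+O(1)$. Since $\mathbb Ek=1$, this proves (a). Part (b) follows by integrating Theorem 1 over $\eta$, with logits $(f,0)$ and $B^2=2\kappa^2$.

*Part (c).* Let $f_0(u_j)=A_0+\xi_j$ be drawn from the NNGP, and put $\zeta=r\log N$. We work on the event that:

- exactly one example is negative;
- the positive examples have distinct indices, which we call *seen*;
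- $|A_0|\le\log N$ and $\max_j|\xi_j|\le\zeta$.

Its probability tends to $1/e$.

Use the features $\Psi(u_j)=(\sqrt b,\sqrt c\,e_j)$, and let $\operatorname{sig}$ be the logistic function. Gradient flow gives
$$f_t(u_j)=A_0+bW(t)+\xi_j+c\,w_j(t),\qquad W=\sum_{j\ge0}w_j,$$
where all $w_j$ start at zero and
$$\dot w_0=-\lambda\operatorname{sig}(\lambda f_t(u_0)),\qquad\dot w_j=\kappa\operatorname{sig}(-\kappa f_t(u_j))\quad\text{for seen }j .$$
The other $w_j$ stay at zero.

*Step 1: a priori bounds.* Let $\bar\theta$ be the initial parameter with $A_0$ replaced by $1/\lambda$. Then $L(\bar\theta)\le3$ and $\|\bar\theta-\theta_0\|=O(\log N)$. By convexity,
$$\|\theta_t-\bar\theta\|^2+2\int_0^tL(\theta_\tau)\,d\tau\le\|\theta_0-\bar\theta\|^2+2tL(\bar\theta).$$
Hence $|W(t)|=O(\log N)$ on $[0,1]$, and $L(\theta_t)=O(\log^2N)$ on $[\frac12,1]$. The gradient norm is nonincreasing along a convex gradient flow, so $\frac12\|\nabla L(\theta_1)\|^2\le L(\theta_{1/2})$. This gives $|\dot W(1)|=O(\log N)$.

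*Step 2: the negative example keeps pushing.* On $[0,1]$ we have $-\lambda\le w_0\le0$, and so $\sum_{j\ge1}w_j\le2\lambda$. For $t\in[\frac12,1]$ and seen $j$, we have $\kappa f_t(u_j)\ge-L(\theta_t)$. Therefore
$$f_t(u_0)\ge-O(\log^2N)/\kappa-2\zeta-3c\lambda\ge-1/\lambda .$$
It follows that $-\dot w_0\ge\lambda/4$ on $[\frac12,1]$. With Step 1, this gives $\sum_{j\ge1}w_j(1)\ge\lambda/9$.

*Step 3: every positive example is memorised.* For seen $i$ and $j$, the derivative of $f_t(u_i)-f_t(u_j)$ has the opposite sign to this difference. So the difference stays at most $2\zeta$ in absolute value, and $c|w_i-w_j|\le4\zeta$. By Step 2, every seen $j$ has
$$c\,w_j(1)\ge c\lambda/(9N)-4\zeta .$$

*Step 4: unseen points are misclassified.* By Steps 1 and 2, $\sum_{j\ge1}\dot w_j(1)\ge\lambda/4-O(\log N)$. So some seen $j$ has $\dot w_j(1)\ge1$, which forces $f_1(u_j)\le\log\kappa/\kappa$. For $i=0$ and for every unseen $i$, we have $w_i\le0$, and therefore
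$$f_1(u_i)\le f_1(u_j)+2\zeta-c\,w_j(1)\le\frac{\log\kappa}\kappa+6\zeta-\frac{c\lambda}{9N}\le-\frac{N^{-5}}{30}.$$
Every unseen positive input has logit at most $-N/30$, so the test error is $1-o(1)$.

The same inequality shows that the negative example is classified correctly. Each seen $j$ has $\dot w_j(1)\le2\lambda<\kappa/2$, so $f_1(u_j)>0$. The training error is therefore zero.

*Step 5: the hard likelihood.* Let $m=\sqrt{2\log N}$. An NNGP draw fits the labels whenever
$$A/\sqrt{c'}\in(m,m+1),\qquad\xi_0/\sqrt{c'}\le-m-1,\qquad\xi_j/\sqrt{c'}\ge-m\ \text{ for all seen }j .$$
These three events are independent, and each has probability at least $N^{-O(1)}$. ∎
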